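# Uniform Global Exponential Stabilization on SO(3) by Filtered Synergistic Feedback: Bandwidth Conditions and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hybrid attitude controllers with gains $k_c,k_\omega$ in which a switched gradient passes through $r$ first-order low-pass filters of bandwidth $k_s$. The potential function is assumed to be exp-synergistic and twice continuously differentiable near the flow set. For $r=1$, which gives a continuous torque, we prove global exponential stability in ordinary time under the condition $k_\omega(k_\omega+k_s)>k_cL$, where $L$ bounds the Hessian of the potential. The constants are independent of the initial state, and every rate below that of the linearization is attained globally. The condition does not deteriorate as the hysteresis width $\delta$ shrinks, and for an explicit two-mode family it is also necessary. For $r\ge2$, a bandwidth of order $\delta^{-1/2}$ suffices. For two explicit families, periodic solutions show that this order cannot be lowered.

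*Keywords:* Attitude control; Synergistic feedback; Exponential stability; Routh–Hurwitz condition.

## 1 Introduction

The topology of $SO(3)$ rules out global asymptotic attitude stabilization by continuous time-invariant feedback (Bhat and Bernstein, 2000). Synergistic feedback avoids this obstruction by switching among the gradients of several potential functions, with a hysteresis of width $\delta$ (Mayhew and Teel, 2011, 2013). Lee (2015) obtained exponential convergence with a non-central family of potentials. Berkane, Abdessameud and Tayebi (2015), cited below as [BAT], obtained it with a central family of six. They also made the torque continuous by filtering the switched gradient.

The main result of [BAT], their Theorem 4, has two limitations. First, the decay rate given by its proof depends on the initial state. Second, the filter gain must exceed $(k_c+c_2D_x)^2/(c_2k_\omega)$, where $c_2<k_c\delta/(8B_{\tilde x}^2)$, $D_x$ bounds the derivative of the gradient, and $B_{\tilde x}$ bounds the filter error along the solution. This threshold is at least of order $1/\delta$, and it grows without bound with the initial filter state.

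Later work has similar features. Wang and Tayebi (2022) prove semi-global exponential stability. Their smoothing scheme includes the filter state in the switching test and requires a sufficiently large gain. The gain condition can be removed by feeding the derivative of the gradient into the filter (Wang and Tayebi, 2022, 2024). Tayebi et al. (2026) obtain uniform global asymptotic stability with continuous torques, for sufficiently large filter gains. Martins et al. (2023) obtain exponential tracking with a switching feedback based on modified Rodrigues parameters.

This paper determines how much bandwidth the plain filter needs. Throughout, the potential is exp-synergistic and of class $C^2$ near the flow set. The contributions are as follows.

- For the continuous controller of [BAT], a Routh–Hurwitz inequality gives global exponential stability in ordinary time, with constants independent of the initial state. The supremum of the global rates equals the rate of the linearization.
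- We construct a polynomial family with two modes for which this inequality is necessary and sufficient. For the six-mode family of [BAT], we give explicit sufficient and necessary conditions that do not involve $\delta$.
- For filters of order $r\ge2$, which give $C^{r-1}$ inputs, a bandwidth of order $\delta^{-1/2}$ suffices. This order is optimal for both explicit families.
- For potentials that are $C^2$ everywhere, a small change in the switching rule gives a uniform exponential estimate in hybrid time as well.

Several ingredients are classical. The Lyapunov function for $r=1$ is that of Barbashin (1952) for third-order equations, extended to vector equations by Ezeilo (1967). The resulting statement is a hybrid analogue on $SO(3)$ of the third-order case of Kalman's conjecture (Barabanov, 1988). The periodic solutions are built by the harmonic method for relay systems (Tsypkin, 1984).

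What makes Barbashin's function usable here is a sign property of the switching rule (Lemma 1). It is a hysteretic counterpart of the semiconcavity of a minimum of smooth functions, a property used for stabilization by Rifford (2002).

## 2 Preliminaries and Problem Formulation

### 2.1 Notations and attitude representation

For $a,b\in\mathbb R^3$, let $[a]_\times b=a\times b$. The rotation by $\theta$ about a unit vector $n$ is $\mathcal R(\theta,n)=\exp(\theta[n]_\times)$. The vector $\psi(M)$ is defined by $[\psi(M)]_\times=(M-M^\top)/2$.

A rotation $R$ has two unit quaternions $\pm(\eta,\epsilon)$, and we set $|R|_I^2=\operatorname{tr}(I-R)/4=\|\epsilon\|^2$. Hybrid solutions are understood as in Goebel et al. (2012).

### 2.2 Exp-synergistic potential functions

Let $\mathcal Q$ be a finite set, let $\mathcal U:SO(3)\times\mathcal Q\to[0,\infty)$ be continuous, and let $\delta>0$. Define

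$$\mu(R,q)=\mathcal U(R,q)-\min_{m\in\mathcal Q}\mathcal U(R,m),\qquad C=\{\mu\le\delta\},\qquad D=\{\mu\ge\delta\}.$$

Where $\mathcal U$ is differentiable, define $x(R,q)\in\mathbb R^3$ by requiring

$$\dot{\mathcal U}=2x^\top\omega\quad\text{along }\dot R=R[\omega]_\times .$$

This is the vector $x_R=\psi(R^\top\nabla\mathcal U)$ of [BAT].

**Definition 1.** The function $\mathcal U$ is *exp-synergistic with gap exceeding $\delta$* if it is $C^1$ on $C$ and, for some $\alpha_i>0$,

$$\alpha_1|R|_I^2\le\mathcal U\le\alpha_2|R|_I^2\ \text{ on }SO(3)\times\mathcal Q,\qquad \alpha_3|R|_I^2\le\|x\|^2\le\alpha_4|R|_I^2\ \text{ on }C .$$

It is *regular* if it is also $C^2$ on a neighbourhood of $C$.

Exp-synergism is the notion introduced in [BAT]. Regularity is not part of their definition, but their proofs use a bounded derivative of $x$, and their family is regular.

For regular $\mathcal U$, one has $\dot x=X(R,q)\omega$ in each mode, with $X$ continuous on the compact set $C$. Moreover,

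$$n^\top X(R,q)\,n=\tfrac12\tfrac{d^2}{dt^2}\,\mathcal U\big(R\,\mathcal R(t,n),q\big)\big|_{t=0}. \tag{1}$$

We set

$$L=\max\{n^\top X(R,q)n:\ (R,q)\in C,\ \|n\|=1\}.$$

Reducing $\delta$ shrinks $C$. It therefore preserves Definition 1 and cannot increase $L$.

Each matrix $X(I,q)$ is symmetric and positive definite, being half the Hessian at a quadratic minimum. Let $\mathcal H$ be the set of eigenvalues of these matrices. Then $\mathcal H\subset(0,L]$.

### 2.3 Models and problem statement

Consider $\dot R=R[\omega]_\times$, $\dot\omega=u$. For an integer $r\ge0$ and gains $k_c,k_\omega,k_s>0$, the closed loop is

$$\dot R=R[\omega]_\times,\qquad \dot\omega=-k_\omega\omega-k_c\xi_r,\qquad \dot\xi_i=k_s(\xi_{i-1}-\xi_i)\quad(1\le i\le r), \tag{2}$$

where $\xi_0:=x(R,q)$. The mode obeys

$$\dot q=0\ \text{ on }C,\qquad q^+\in\arg\min_m\mathcal U(R,m)\ \text{ on }D. \tag{3}$$

Only $q$ changes at jumps. The cases $r=0$ and $r=1$ are the controllers of [BAT]. For $r\ge1$, the input $u$ is a $C^{r-1}$ function of time.

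Write $v=(\omega,\xi_1,\dots,\xi_r)$ and $z=(|R|_I,v)$.

**Definition 2.** The closed loop is *uniformly globally exponentially stable (UGES) with rate* $\lambda>0$ if there is a constant $K$ with the following property. Every maximal solution is defined for all $t\ge0$, has at most $1+K\|z(0)\|$ jumps, and satisfies

$$\|z(t)\|\le Ke^{-\lambda t}\|z(0)\|\qquad(t\ge0). \tag{4}$$

The eigenvalues of the linearization at $z=0$ are the roots of

$$p_h(s)=s(s+k_\omega)(1+s/k_s)^r+k_ch,\qquad h\in\mathcal H .$$

Let $-\lambda^*$ be the largest real part of these roots. The problem is to find gains for which (2)–(3) is UGES, and to determine the attainable rates.

## 3 Main results

We first treat arbitrary regular potentials, and then two explicit families. The proofs are in the Appendix.

### 3.1 Uniform global exponential feedback on SO(3)

**Theorem 1.** *Let $\mathcal U$ be regular and exp-synergistic with gap exceeding $\delta$. Suppose that $r=0$, or that $r=1$ and*

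$$k_\omega(k_\omega+k_s)>k_cL. \tag{5}$$

*Then $\lambda^*>0$, and (2)–(3) is UGES with every rate $\lambda\in(0,\lambda^*)$.*

*Conversely, for any $r$, if (4) holds with $\lambda>0$ for all solutions starting near $z=0$, then $\lambda\le\lambda^*$. For $r=1$, this requires $k_\omega(k_\omega+k_s)>k_c\max\mathcal H$.*

Thus (5) is necessary and sufficient whenever $L=\max\mathcal H$.

**Remark 1.** The threshold of [BAT] is at least $4k_cD_x/k_\omega$, and $D_x\ge L$. Their condition therefore implies (5). If $k_\omega^2\ge k_cL$, then (5) holds for every $k_s>0$.

Definition 2 also implies an estimate of their type in the hybrid time $t+j$. Indeed, $j\le J:=1+K\|z(0)\|$ gives $e^{-\lambda t}\le e^{1-\lambda t-j/J}$.

**Theorem 2.** *Let $\mathcal U$ be regular and exp-synergistic with gap exceeding $\delta_0$. Fix $r\ge2$ and $k_c,k_\omega>0$. There is $c_+>0$ such that, whenever $0<\delta\le\delta_0$ and*

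$$k_s^2\delta\ge c_+,$$

*one has $\lambda^*>0$, and (2)–(3) is UGES with every rate $\lambda\in(0,\lambda^*)$.*

A uniform estimate in hybrid time, in the sense of Teel et al. (2013), needs a uniform bound on the number of jumps. This is obtained by postponing all switches until $v$ has entered a fixed box. For $B>0$, define the norm

$$N(v)=\frac1{2B}\max\Big\{\frac{k_\omega}{k_c}\|\omega\|,\ \|\xi_1\|,\dots,\|\xi_r\|\Big\}. \tag{6}$$

**Corollary 1.** *Assume the sufficient conditions of Theorem 1 or Theorem 2. Let $\mathcal U$ be $C^2$ everywhere, with $\|x\|\le B$. Modify (3) by allowing flow when $(R,q)\in C$ or $N(v)\ge1$, and allowing jumps only when $(R,q)\in D$ and $N(v)\le1$.*

*Then every maximal solution is defined for all $t\ge0$, and the number of jumps is bounded independently of the initial state. For each $\lambda\in(0,\lambda^*)$, there is $K$ such that all solutions satisfy*

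$$\|z(t,j)\|\le Ke^{-\lambda(t+j)}\|z(0,0)\|.$$

### 3.2 Construction of potential functions and sharpness

We now give a family whose Hessian is largest at the identity.

**Proposition 1.** *Let $\mathcal Q=\{-1,1\}$ and*

$$\mathcal U(R,q)=\sum_{i=1}^3 i\,\epsilon_i^2\Big(1+\frac q5\,\eta\,\epsilon_i^3\Big). \tag{7}$$

*For every $0<\delta\le1/30$, this function is regular and exp-synergistic with gap exceeding $\delta$. Moreover, $X(I,q)=\frac14\operatorname{diag}(1,2,3)$ and $L=3/4$.*

The function (7) is a polynomial in the entries of $R$, because $\epsilon_i^2=(1+2R_{ii}-\operatorname{tr}R)/4$ and $\eta\epsilon_i=\psi_i(R)/2$. The feedback term is

$$x=\tfrac14(\eta g+g\times\epsilon-g_0\epsilon),\qquad g=\partial_\epsilon\mathcal U,\quad g_0=\partial_\eta\mathcal U. \tag{8}$$

One mode cannot suffice, since a smooth potential has a critical point at its maximum. Central families with two modes were already constructed by Berkane and Tayebi (2017). The additional property of (7) is the equality $L=\max\mathcal H$. Its guaranteed gap is small, but (5) does not penalize this.

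The family of [BAT] is

$$\mathcal U(R,q)=1-|\eta_q|,\qquad \eta_q=\eta\sqrt{1-k^2\|\epsilon\|^4}-k\|\epsilon\|^2\epsilon^\top u_q,\qquad q=1,\dots,6. \tag{9}$$

Here $0<k<1/\sqrt2$, the vectors $u_1,u_2,u_3$ are orthonormal, and $u_{m+3}=-u_m$.

By [BAT, Proposition 1], this family is exp-synergistic with gap exceeding any

$$\delta<\bar\delta:=\frac{(\sqrt{1+4k^2}-1)^{3/2}}{2\sqrt6\,k^2},$$

and $\eta_q\ne0$ on $C$. The arXiv statement prints $\delta>\bar\delta$. Its proof shows that $\mu\ge\bar\delta$ on the singular set, which gives the range stated here.

**Proposition 2.** *For $\delta<\bar\delta$, the family (9) is regular and $X(I,q)=I/8$. With $\kappa=k/\sqrt{1-k^2}<1$,*

$$L\le\tfrac18(1+4\kappa+\kappa^2+\kappa^3)<\tfrac78 .$$

**Theorem 3.** *Consider the closed loop (2)–(3).*

1. *Let $r=1$, and use (7) with $\delta\le1/30$. The closed loop is UGES if and only if*
$$k_\omega(k_\omega+k_s)>\tfrac34k_c .$$
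2. *Let $r=1$, and use (9) with $\delta<\bar\delta$. The closed loop is UGES if $k_\omega(k_\omega+k_s)>k_c(1+4\kappa+\kappa^2+\kappa^3)/8$, and only if $k_\omega(k_\omega+k_s)>k_c/8$.*
3. *Use either family, with an admissible gap $\delta_0$, and fix $r\ge2$ and $k_c,k_\omega>0$. There are $k_0,c_-,c_+>0$ such that the following holds for $0<\delta\le\delta_0$ and $k_s\ge k_0$. If $k_s^2\delta\ge c_+$, the closed loop is UGES. If $k_s^2\delta\le c_-$, it has a periodic solution that stays near a rotation by $\pi$.*

*Under each of these sufficient conditions, every rate below $\lambda^*$ is attained, and no rate above $\lambda^*$ is.*

For these families, order one is therefore the highest filter order for which the threshold on $k_s$ stays bounded as $\delta\to0$.

**Remark 2.** Under the unmodified rule (3), the linear bound on the number of jumps has the right order. Use (7), start at $R=I$ with $\omega=\Omega e_1$ and zero filter states, and let $\Omega$ be large.

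By (8), the motion is a rotation about $e_1$. On this circle, the maximum of each $\mathcal U(\cdot,q)$ is a critical point and so lies outside $C$. Every full turn therefore forces a jump.

On $[0,1]$ one has $\omega^\top e_1\ge e^{-k_\omega}\Omega-k_c\max\|x\|/k_\omega$. Hence the number of jumps is of order $\Omega$, while $\|z(1)\|$ is still of order $\Omega$. The estimate of Corollary 1 is thus false without a change in the switching rule.

## 4 Application to Attitude Tracking on SO(3)

Consider a rigid body $\dot R_b=R_b[\Omega]_\times$, $J\dot\Omega=[J\Omega]_\times\Omega+\tau$, and a reference $\dot R_d=R_d[\Omega_d]_\times$. As in [BAT], put $R=R_bR_d^\top$ and $\omega=R_d(\Omega-\Omega_d)$, and apply

$$\tau=-[J\Omega]_\times\Omega+J\big(\dot\Omega_d-[\Omega_d]_\times\Omega+R_d^\top u\big),\qquad u=-k_\omega\omega-k_c\xi_r .$$

Differentiation gives $\dot R=R[\omega]_\times$ and $\dot\omega=u$. The errors therefore obey (2), and the following result is immediate.

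**Corollary 2.** *Let $r\ge1$ and let $\Omega_d$ be of class $C^r$. Under any of the sufficient conditions in Theorems 1–3, the torque is of class $C^{r-1}$. The tracking errors satisfy (4) for every $\lambda\in(0,\lambda^*)$, with $K$ independent of the initial state and of the reference.*

## 5 Conclusion

For regular exp-synergistic potentials, a Routh–Hurwitz inequality makes the first-order filtered controller uniformly globally exponentially stable, at every rate below the local one. The inequality is exact for the two-mode family (7). Higher-order filters work with a bandwidth of order $\delta^{-1/2}$, and this order is optimal for the families (7) and (9).

The analysis assumes exact measurements, and the constant $K$ is not explicit and may depend on $\delta$. We have not determined the exact first-order threshold for (9), or whether every family has periodic solutions when $r\ge2$ and $k_s^2\delta$ is small.

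## Appendix A. Proof of Theorem 1

Let $B$ bound $\|x\|$ on $C$, and let $N$ be given by (6). Set $\xi_{r+1}=-k_\omega\omega/k_c$, so that $\dot\xi_{r+1}=k_\omega(\xi_r-\xi_{r+1})$. The $v$-dynamics is then a cascade of first-order lags with unit static gain, driven by $x$.

Let $A$ be its state matrix. Variation of constants, applied to one lag at a time, gives

$$N(v(t))\le N(e^{At}v(0))+\tfrac12,\qquad\quad N(v(0))\le1\ \Rightarrow\ N(v(t))<1\ \ (t>0). \tag{10}$$

**Lemma 1.** *Every maximal solution of (2)–(3) is defined for all $t\ge0$. There is $\ell>0$ such that $\int\|\omega\|\,dt\ge\ell$ between consecutive jumps. At every jump occurring at a time $t>0$,*

$$\mathcal U^+-\mathcal U=-\delta,\qquad (x^+-x)^\top\omega\le0. \tag{11}$$

*Proof.* After a jump $\mu=0$, and the next jump requires $\mu\ge\delta$ in the same mode. Uniform continuity of $\mu$ gives $\ell$. Since $v$ is bounded by (10), jumps cannot accumulate and there is no finite escape. A solution can jump from every point of $D$, and it can flow from every point of the open set $\{\mu<\delta\}$. This proves the first two claims.

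A jump from $q$ to $m$ at a time $t>0$ is therefore preceded by a flow interval of positive length. On this interval,

$$F:=\mathcal U(R,q)-\mathcal U(R,m)\le\mu(R,q)\le\delta .$$

At the jump, $F=\mu\ge\delta$, so $F=\delta$. Both $(R,q)$ and $(R,m)$ then belong to $C$, so $F$ has a left derivative at that time. This derivative equals $2(x-x^+)^\top\omega$. It is nonnegative because $F$ attains its maximum at the right endpoint of the interval. ∎

**Lemma 2.** *Suppose $\lambda^*>0$. Suppose also that there are a continuous function $W$ of $(R,q,v)\in C\times\mathbb R^{3r+3}$ and a constant $c_0>0$ such that, along every solution with $N(v(0))\le1$,*

- *$\dot W\le-c_0\|\omega\|^2$ during flows;*
- *$W^+-W\le-c_0$ at every jump with $t>0$.*

*Then (2)–(3) is UGES with every rate $\lambda\in(0,\lambda^*)$.*

*Proof.* Fix $\lambda\in(0,\lambda^*)$.

*Step 1: small initial states.* Near $z=0$ one has $\mu\le\alpha_2|R|_I^2<\delta$, so no jump occurs. In each mode, (2) is a $C^1$ differential equation there. In the coordinates $R=\exp([\theta]_\times)$, its linearization has $\dot\theta=\omega$ and $x=X(I,q)\theta$. Diagonalizing $X(I,q)$ shows that its eigenvalues are roots of the polynomials $p_h$. Hence there are $\rho,K_0>0$ such that (4) holds with $K_0$ whenever $\|z(0)\|\le\rho$.

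*Step 2: initial states with $N(v(0))\le1$.* By (10), the solution remains in a fixed compact set, on which $\|z\|\le Z$ for some $Z$. After a possible jump at $t=0$, it lies in $C\times\{N\le1\}$, where $W$ is bounded. Hence there is $M$, independent of the solution, that bounds both the number of jumps and $\int_0^\infty\|\omega\|^2dt$.

We claim that there is $c'>0$ such that every jump-free piece of duration one in $C\times\{N\le1\}$, starting with $\|z\|\ge\rho$, satisfies $\int\|\omega\|^2dt\ge c'$.

Otherwise, the Arzelà–Ascoli theorem gives a limiting solution of (2) in $C$, with a fixed mode, with $\|z(0)\|\ge\rho$ and with $\omega\equiv0$. Equation (2) then gives successively $\xi_r\equiv0,\dots,\xi_0=x\equiv0$. By Definition 1, $R\equiv I$. Thus $z(0)=0$, a contradiction.

Among the intervals $[i,i+1]$, $i\in\mathbb N$, at most $M$ contain a jump in their interior. At most $M/c'$ of the others start with $\|z\|\ge\rho$. So $\|z\|<\rho$ at some time not exceeding $T=M+M/c'+1$. Together with Step 1, this gives (4) with $K_1=e^{\lambda T}\max\{K_0,Z/\rho\}$.

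*Step 3: arbitrary initial states.* Let $k_*=\min\{k_\omega,k_s\}$ if $r\ge1$, and let $k_*=k_\omega$ if $r=0$. Since $p_h(0)=p_h(-k_*)$, the derivative $p_h'$ has a root in $(-k_*,0)$. By the Gauss–Lucas theorem, $p_h$ has a root with real part greater than $-k_*$. Hence $\lambda<k_*$, and $\|e^{At}\|\le\text{const}\cdot e^{-\lambda t}$.

Suppose $N(v(0))>1$, and let $t_1$ be the first time at which $N(v)=1$. This time is finite by (10). On $[0,t_1]$, (10) gives

$$|R|_I\le1\le N(v(t))\le2N(e^{At}v(0)).$$

Thus $\|z(t)\|\le K_2e^{-\lambda t}\|z(0)\|$ on $[0,t_1]$, with $K_2$ independent of the solution. Applying Step 2 from time $t_1$ yields (4) with $K_1K_2$.

Finally, by Lemma 1, the number of jumps is at most

$$1+\ell^{-1}\int_0^\infty\|\omega\|\,dt\le1+\frac{K_1K_2}{\lambda\ell}\|z(0)\|. \qquad ∎$$

**Sufficiency for $r=0$.** The polynomials $p_h$ are Hurwitz. The function $W=\frac{k_c}2\mathcal U+\frac12\|\omega\|^2$ satisfies $\dot W=-k_\omega\|\omega\|^2$, and it decreases by $k_c\delta/2$ at each jump with $t>0$. Lemma 2 applies.

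**Sufficiency for $r=1$.** Put $a=k_\omega+k_s$, $b=k_\omega k_s$ and $c=k_ck_s$. Condition (5) reads $ab>cL$. Since $k_sp_h=s^3+as^2+bs+ch$ and $0<h\le L$, the Routh–Hurwitz criterion gives $\lambda^*>0$.

Let $w=k_s\omega-k_c\xi_1$, which does not change at jumps. From (2),

$$\dot\omega=w-a\omega,\qquad \dot w=-b\omega-cx .$$

Define

$$W=\frac{ac}2\,\mathcal U+c\,x^\top\omega+\frac b2\|\omega\|^2+\frac12\|w\|^2 .$$

During flows,

$$\begin{aligned}\dot W&=ac\,x^\top\omega+c\,\omega^\top X\omega+(cx+b\omega)^\top(w-a\omega)-w^\top(b\omega+cx)\\&=c\,\omega^\top X\omega-ab\|\omega\|^2\le-(ab-cL)\|\omega\|^2 .\end{aligned}$$

At a jump with $t>0$, (11) gives

$$W^+-W=-\frac{ac}2\delta+c\,(x^+-x)^\top\omega\le-\frac{ac}2\delta .$$

Lemma 2 applies.

**Necessity.** Suppose (4) holds near $z=0$. Differentiate the local flow at the equilibrium with respect to the initial state. The linearization then obeys a bound of the same form, so $\lambda\le\lambda^*$. For $r=1$, the inequality $\lambda^*>0$ is equivalent to $ab>c\max\mathcal H$. ∎

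## Appendix B. Proof of Theorem 2

Put $\gamma=1/k_s$. Let $B$ and $D_x$ bound $\|x\|$ and the operator norm of $X$ on the flow set corresponding to $\delta_0$. These bounds hold for every $\delta\le\delta_0$.

As $\gamma\to0$, two roots of $p_h$ converge to the roots of $s^2+k_\omega s+k_ch$. Moreover,

$$\gamma^2p_h(s/\gamma)=s(s+\gamma k_\omega)(1+s)^r+\gamma^2k_ch\ \longrightarrow\ s^2(1+s)^r ,$$

so the other $r$ roots satisfy $\gamma s\to-1$. Hence $\lambda^*>0$ for small $\gamma$.

Define

$$\tilde\xi_i=\xi_i-x,\qquad \tilde\xi=(\tilde\xi_1,\dots,\tilde\xi_r),\qquad S=\sum_{i=1}^r\tilde\xi_i,\qquad w=\omega-\gamma k_c\sum_{i=1}^r\xi_i .$$

The filter equations telescope, giving $\dot w=-k_\omega\omega-k_cx$. Consider

$$W_0=\frac{k_c}2(1+r\gamma k_\omega)\,\mathcal U+2r\gamma k_c\,x^\top\omega+\frac12\|w\|^2 .$$

Substitute $w=\omega-\gamma k_c(rx+S)$ and $\xi_r=x+\tilde\xi_r$ in its derivative. The terms in $x^\top\omega$ cancel, leaving

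$$\dot W_0=-k_\omega\|\omega\|^2+2r\gamma k_c\,\omega^\top X\omega+\gamma k_ck_\omega S^\top\omega+\gamma k_c^2\big(-r\|x\|^2+x^\top(S-2r\tilde\xi_r)\big).$$

The last bracket is at most $\|S-2r\tilde\xi_r\|^2/(4r)$. Hence, for some $c_1>0$ depending only on $r,k_c,k_\omega,D_x$,

$$\dot W_0\le-(k_\omega-c_1\gamma)\|\omega\|^2+c_1\gamma\|\tilde\xi\|^2 .$$

With $\tilde\xi_0=0$, the filter errors obey $\dot{\tilde\xi}_i=(\tilde\xi_{i-1}-\tilde\xi_i)/\gamma-X\omega$. Also,

$$2\sum_{i=1}^r\tilde\xi_i^\top(\tilde\xi_{i-1}-\tilde\xi_i)=-\|\tilde\xi_r\|^2-\sum_{i=1}^r\|\tilde\xi_i-\tilde\xi_{i-1}\|^2\le-\frac{\|\tilde\xi\|^2}{r^2}.$$

Young's inequality then gives

$$\frac d{dt}\|\tilde\xi\|^2\le-\frac{\|\tilde\xi\|^2}{2\gamma r^2}+2\gamma r^3D_x^2\|\omega\|^2 .$$

Therefore $W=W_0+2c_1r^2\gamma^2\|\tilde\xi\|^2$ satisfies, for small $\gamma$,

$$\dot W\le-\big(k_\omega-c_1\gamma-4c_1r^5D_x^2\gamma^3\big)\|\omega\|^2\le-\frac{k_\omega}2\|\omega\|^2 .$$

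If $N(v)\le1$, then $\|\tilde\xi\|^2\le9rB^2$. Since $w$ does not jump, (11) gives

$$W^+-W\le-\frac{k_c\delta}2+18c_1r^3B^2\gamma^2 .$$

This is at most $-k_c\delta/4$ when $k_s^2\delta\ge72c_1r^3B^2/k_c$.

Finally, $k_s^2\delta\ge c_+$ and $\delta\le\delta_0$ imply $\gamma^2\le\delta_0/c_+$. A sufficiently large $c_+$ therefore meets all the requirements above, and Lemma 2 applies. ∎

## Appendix C. Proof of Corollary 1

The bounds (10) and the estimate on $[0,t_1]$ in Step 3 of Lemma 2 use only $\|x\|\le B$. They remain valid for the modified rule.

No jump occurs before the first time $t_1$ at which $N(v)\le1$. For $t>t_1$ one has $N(v)<1$, so from $t_1$ onward the solution obeys (2)–(3). Since $\|z(t_1)\|$ is bounded by a fixed constant, the number of jumps is at most a fixed number $J$.

Combining the two time intervals gives (4). The claim follows from $e^{-\lambda t}\le e^{\lambda J}e^{-\lambda(t+j)}$. ∎

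## Appendix D. Proofs of Propositions 1 and 2

Along $R\,\mathcal R(t,n)$, the quaternion $Q=(\eta,\epsilon)$ follows a great circle at speed $1/2$. Let a prime denote differentiation with respect to $t/2$. Then $Q$ and $Q'$ are orthonormal, and $Q''=-Q$. In particular, each component satisfies $Q_i^2+Q_i'^2\le1$. By (1),

$$n^\top Xn=\mathcal U''/8 .$$

**Proof of Proposition 1.** Since $|\eta\epsilon_i^3|\le3\sqrt3/16<1/3$, one has $\frac{14}{15}|R|_I^2\le\mathcal U\le\frac{16}5|R|_I^2$.

*Hessian.* For $a=\epsilon_i$,

$$(a^2)''=2a'^2-2a^2,\qquad(\eta a^5)''=-6\eta a^5+10\eta'a'a^4+20\eta a^3a'^2 .$$

Using $|\eta a|\le\frac12$, $|\eta'a'|\le\frac12$ and $a^2+a'^2\le1$, we obtain

$$|(\eta a^5)''|\le a^2(8a^2+10a'^2)\le10a^2 .$$

Hence $\mathcal U''\le2\sum_i i\,\epsilon_i'^2\le6$ everywhere. At $R=I$, one has $\mathcal U''=2\sum_i i\,n_i^2$. This gives the stated value of $X(I,q)$, and $L=3/4$.

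*Critical points.* At a critical point $R\ne I$, there is a Lagrange multiplier $\Lambda$ such that

$$i\,\epsilon_i(2+q\eta\epsilon_i^3)=2\Lambda\epsilon_i\quad(i=1,2,3),\qquad \frac q5\sum_i i\,\epsilon_i^5=2\Lambda\eta .$$

If $\epsilon_i\ne0$, then $\Lambda\in(5i/6,7i/6)$. These three intervals are disjoint, so exactly one component $a=\epsilon_i$ is nonzero. Eliminating $\Lambda$ and using $a^2=1-\eta^2$ gives

$$10\eta=qa^3(1-6\eta^2).$$

It follows that $|\eta|\le1/2$. Then $|1-6\eta^2|\le1$, and so $|\eta|\le1/10$. Consequently,

$$\mathcal U(R,q)-\mathcal U(R,-q)=\frac{2i}5\,q\eta a^5=\frac i{25}\,a^8(1-6\eta^2)\ge\frac{0.99^4\cdot0.94}{25}>\frac1{30}.$$

Thus $x$ vanishes on $C$ only at $R=I$. Since $X(I,q)$ is nonsingular and $C$ is compact, the bounds on $\|x\|$ in Definition 1 follow. ∎

**Proof of Proposition 2.** The function (9) is smooth where $\eta_q\neq0$, so it is regular. Since $\eta_q=\eta+O(\|\epsilon\|^3)$ near the identity, $X(I,q)=I/8$.

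The quantity $\eta_q$ is the scalar part of the quaternion product $QP$, where

$$P=(\cos\vartheta,\ u_q\sin\vartheta),\qquad \vartheta=\arcsin(ks),\qquad s=1-\eta^2 .$$

One has $|s'|\le1$ and $|s''|\le2$. Hence $|\vartheta'|\le\kappa$ and $|\vartheta''|\le2\kappa+\kappa^3$. Therefore

$$|\mathcal U''|\le\|(QP)''\|\le1+2|\vartheta'|+\vartheta'^2+|\vartheta''|\le1+4\kappa+\kappa^2+\kappa^3. \qquad ∎$$

## Appendix E. Proof of Theorem 3

All assertions except the existence of periodic solutions follow from Theorems 1 and 2 and Propositions 1 and 2. We construct these solutions by prescribing the switching signal and then determining $\delta$.

*Step 1: reduction to one axis.* Consider $R=\mathcal R(\pi+y,n)$ with $|y|$ small. For (7), take $n=e_1$, $\sigma=q$ and

$$f(y)=\cos^2\tfrac y2\,\big(1-\tfrac15\sin\tfrac y2\cos^3\tfrac y2\big).$$

For (9), take $n=u_1$, label the modes $1$ and $4$ by $\sigma=1$ and $\sigma=-1$, and take

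$$f(y)=1-k\cos^3\tfrac y2-\sin\tfrac y2\sqrt{1-k^2\cos^4\tfrac y2}.$$

The other four modes of (9) have values close to $1>f(0)$. In both cases $f'(0)<0$, and

$$\mathcal U(R,\sigma)=f(\sigma y),\qquad \min_m\mathcal U(R,m)=f(|y|),\qquad x(R,\sigma)=\tfrac12\sigma f'(\sigma y)\,n .$$

The vector $x$ is parallel to $n$ by (8), which is valid for both families.

Let $\Delta(y)=f(-y)-f(y)$. This function is odd and increasing near zero, and

$$\mu(R,\sigma)=\max\{0,\Delta(-\sigma y)\}. \tag{12}$$

Write $-f'(y)/2=\beta+d(y)$, with $\beta>0$ and $d(0)=0$. Then $\Delta'(0)=4\beta$. Extend $d$ from a neighbourhood of zero to an $M$-Lipschitz function on $\mathbb R$.

For motion about $n$, equation (2) says that $y$ is the output of

$$G(s)=\frac{k_c}{s(s+k_\omega)(1+s/k_s)^r}$$

driven by the input $\sigma(\beta+d(\sigma y))$.

*Step 2: choice of frequencies.* Write $G(\mathrm i\nu)=g(\nu)e^{\mathrm i\chi(\nu)}$, where $g>0$ is decreasing and

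$$\chi(\nu)=\tfrac{3\pi}2-\arctan(\nu/k_\omega)-r\arctan(\nu/k_s).$$

The phase $\chi$ decreases from $3\pi/2$ to $\pi-r\pi/2\le0$. So $\mathcal J=\{\nu>0:|\chi(\nu)|\le\pi/4\}$ is an interval whose left endpoint $\nu_0$ satisfies $\chi(\nu_0)=\pi/4$. It is unbounded for $r=2$ and compact for $r\ge3$.

The equation for $\nu_0$ gives $\nu_0>k_s\tan\frac{3\pi}{4r}$. It follows that $\nu_0/k_s\to\tan\frac{3\pi}{4r}$ as $k_s\to\infty$. Hence $k_s^2g(\nu_0)$ has a finite positive limit.

For $k_s$ large, all $\nu\in\mathcal J$ and all integers $l\ge1$,

$$|G(\mathrm il\nu)|\le\frac{g(\nu)}{l^2}\sqrt{1+k_\omega^2/\nu^2}\le\frac{1.1\,g(\nu)}{l^2}. \tag{13}$$

*Step 3: a periodic response.* Set $\phi=\nu t$ and prescribe $\sigma=\operatorname{sign}(\sin\phi)$. We work with antiperiodic functions, meaning that $w(\phi+\pi)=-w(\phi)$. Such functions have only odd harmonics.

Let $G_\nu$ multiply the $l$-th Fourier coefficient by $G(\mathrm il\nu)$. By (13), the Cauchy–Schwarz inequality and Parseval's identity,

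$$\|G_\nu w\|_{C^1}\le1.1\,g\,\tfrac\pi2\,\|w\|_\infty\le2g\|w\|_\infty .$$

Here $g=g(\nu)$, and $\|y\|_{C^1}=\max\{\|y\|_\infty,\|dy/d\phi\|_\infty\}$. The same estimates show that $G_\nu$ is continuous in $\nu$ in operator norm.

For $k_s$ large, $2gM\le1/2$ on $\mathcal J$. The map $y\mapsto G_\nu[\sigma(\beta+d(\sigma y))]$ is then a contraction on the continuous antiperiodic functions. Its fixed point $y_\nu$ depends continuously on $\nu$ and satisfies $\|y_\nu\|_\infty\le4\beta g$. In particular, $y_\nu$ stays in the neighbourhood used in Step 1.

Using $\sigma=\frac4\pi\sum_{l\ge1\text{ odd}}\sin(l\phi)/l$ and (13), we obtain

$$y_\nu(\phi)=\frac{4\beta g}\pi\big(\sin(\phi+\chi)+E(\phi)\big),\qquad \|E\|_{C^1}\le1.1\Big(\frac{\pi^2}8-1\Big)+2\pi Mg\le\frac12, \tag{14}$$

where the last inequality holds for $k_s$ large.

*Step 4: consistency with the switching rule.* Suppose $y_\nu(0)>0$. We show that $y_\nu\le y_\nu(0)$ on $[-\pi,0]$. Since $1/2<1/\sqrt2$, (14) gives three cases.

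- If $-\pi+\chi\le\phi+\chi\le-3\pi/4$, then $y_\nu$ is decreasing, so $y_\nu\le y_\nu(-\pi)=-y_\nu(0)<0$.
- If $-3\pi/4\le\phi+\chi\le-\pi/4$, then $y_\nu<0$.
- If $-\pi/4\le\phi+\chi\le\chi$, then $y_\nu$ is increasing, so $y_\nu\le y_\nu(0)$.

Take $\delta=\Delta(y_\nu(0))$. By (12), mode $-1$ remains in $C$ on $[-\pi,0]$. At $\phi=0$ it belongs to $D$, and mode $+1$ is the minimizer. Antiperiodicity gives the corresponding statements on $[0,\pi]$. Together with $\omega=\dot y_\nu n$ and the periodic filter responses, this defines a periodic solution of (2)–(3).

*Step 5: the range of $\delta$.* At $\nu_0$, (14) gives $y_{\nu_0}(0)\ge\beta g(\nu_0)/4$. If $r\ge3$, then $y_\nu(0)<0$ at the right endpoint of $\mathcal J$. If $r=2$, then $y_\nu(0)\to0$ as $\nu\to\infty$.

By continuity, $y_\nu(0)$ takes every value in $(0,\beta g(\nu_0)/4]$. A periodic solution therefore exists for every

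$$0<\delta\le\Delta\big(\beta g(\nu_0)/4\big).$$

By Step 2 and $\Delta'(0)>0$, the right-hand side is at least $c_-/k_s^2$ for all $k_s\ge k_0$, with suitable $c_-,k_0>0$. ∎

## References

Barabanov, N. E. (1988). On the Kalman problem. *Siberian Mathematical Journal*, 29, 333–341.

Barbashin, E. A. (1952). On the stability of the solution of a third-order nonlinear equation. *Prikladnaya Matematika i Mekhanika*, 16, 629–632.

[BAT] Berkane, S., Abdessameud, A., and Tayebi, A. (2015). A central synergistic hybrid approach for global exponential stabilization on SO(3). arXiv:1510.03878. Journal version: Hybrid global exponential stabilization on SO(3), *Automatica*, 81 (2017), 279–285. Statements and numbering cited here refer to the arXiv text.

Berkane, S., and Tayebi, A. (2017). Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization. *IEEE Transactions on Automatic Control*, 62. arXiv:1502.07386.

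Bhat, S. P., and Bernstein, D. S. (2000). A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 39, 63–70.

Ezeilo, J. O. C. (1967). n-dimensional extensions of boundedness and stability theorems for some third order differential equations. *Journal of Mathematical Analysis and Applications*, 18, 395–416.

Goebel, R., Sanfelice, R. G., and Teel, A. R. (2012). *Hybrid Dynamical Systems*. Princeton University Press.

Lee, T. (2015). Global exponential attitude tracking controls on SO(3). *IEEE Transactions on Automatic Control*, 60, 2837–2842.

Martins, L., Cardeira, C., and Oliveira, P. (2023). Hybrid path-lifting algorithm and equivalence of stability results for MRP-based control strategies. arXiv:2302.01983.

Mayhew, C. G., and Teel, A. R. (2011). Synergistic potential functions for hybrid control of rigid-body attitude. *American Control Conference*.

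Mayhew, C. G., and Teel, A. R. (2013). Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3). *IEEE Transactions on Automatic Control*, 58, 2730–2742.

Rifford, L. (2002). Semiconcave control-Lyapunov functions and stabilizing feedbacks. *SIAM Journal on Control and Optimization*, 41, 659–681.

Tayebi, A., Li, Y., Wang, M., and Feng, J. (2026). Distributed hybrid feedback for global Nash equilibrium seeking in attitude games on SO(3). arXiv:2612.15444.

Teel, A. R., Forni, F., and Zaccarian, L. (2013). Lyapunov-based sufficient conditions for exponential stability in hybrid systems. *IEEE Transactions on Automatic Control*, 58, 1591–1596.

Tsypkin, Ya. Z. (1984). *Relay Control Systems*. Cambridge University Press.

Wang, M., and Tayebi, A. (2022). Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3). *IEEE Transactions on Automatic Control*, 67. arXiv:2012.12470.

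Wang, M., and Tayebi, A. (2024). Hybrid feedback for affine nonlinear systems with application to global obstacle avoidance. *IEEE Transactions on Automatic Control*. Extended version: arXiv:2305.04104.
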